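# Negative Mass and the Convergence of Policy Iteration in Pseudo-MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we ask how much negative probability a pseudo-MDP can contain before policy iteration stops solving it. For models that obey the usual L1 constraint we find the exact threshold, for every discount factor $\gamma$ and every number $m$ of evaluation sweeps. The threshold is not monotone in $m$. It is about $(1-\gamma)^2$ for two sweeps and for exact evaluation, but it falls to about $e(1-\gamma)^3$ in between. Below the threshold, exact policy iteration is strongly polynomial for fixed parameters. Above it, deciding convergence is PSPACE-hard, and every policy produced can have the largest possible loss although the model is accurate. We also find the exact threshold for least-squares policy iteration with a constant feature: convergence is guaranteed up to a Lebesgue constant of $2/\big(\sqrt{(1+\gamma)(9-7\gamma)}-3(1-\gamma)\big)\approx1+2(1-\gamma)^2$, and no further.**

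## I. Introduction

A factored linear model replaces the transition kernel of an MDP by a signed kernel fitted to data. Yao, Szepesvári, Pires and Zhang [1] call the result a pseudo-MDP. They constrain its rows to have L1 norm at most one, which makes the Bellman operator a contraction. Their Algorithm 1 then alternates greedy steps with policy evaluation, done iteratively or by a direct solver, and its convergence is presented as an advantage over least-squares policy iteration (LSPI) [2]. However, contraction only explains why *value* iteration converges. The classical proofs for policy iteration and modified policy iteration [4] also use monotonicity, which a single negative entry destroys.

An accurate model has little negative mass, so it is natural to ask how little is harmless, and whether the answer depends on how policies are evaluated. We answer both questions exactly for constrained models. It turns out that partial evaluation can be less tolerant than both value iteration and exact evaluation. We show that the policy loss and the complexity of the algorithm jump at the threshold. We then answer the first question for unconstrained least-squares models, where the algorithm is LSPI.

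Earlier work on factored linear models bounds the loss of the policy obtained from the solution of the Bellman equation [1, 3]. Monotone approximation schemes are known to prevent policy oscillation [5]; this is the case of zero negative mass. When errors of a given size are added in each round, the asymptotic loss bound of modified policy iteration does not depend on $m$ [6], and it is tight [7]. The closest convergence results that we know concern Newton's method for the equation $z=b+A|z|$, which is policy iteration on a special pseudo-MDP. That method converges when $\|A\|_\infty<1/2$, and for some structured matrices of larger norm, but it can cycle on a ring [9, 10]. Naive policy iteration for games can also cycle [11, 12]. Our interest is in general models with a discount factor close to one, which these criteria do not cover.

We borrow four ideas. Tracking the Bellman residual from one side is standard [6]. A wrong action that advances by one state per round appears in [7, 8], where externally supplied errors drive it, and in the ring of [9]. Our iteration bound uses action elimination [13, 14], and our hardness proof reduces from circuit iteration, as in [15].

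## II. Background and Notation

A finite pseudo-MDP is a tuple $\mathcal N=(\mathcal S,\mathcal A,(\mathcal Q^a)_a,(g^a)_a)$, where $g^a(s)$ is a reward and each *row* $\mathcal Q^a(\cdot|s)$ is a real vector. The discount factor is $\gamma\in(0,1)$. We let the available actions depend on the state; duplicating actions restores a common action set.

The *backup* of action $a$ at state $s$ is $g^a(s)+\gamma\sum_{s'}\mathcal Q^a(s'|s)v(s')$. For a deterministic policy $\alpha$, write $T_\alpha v=g_\alpha+\gamma\mathcal Q_\alpha v$ for the vector of its backups, and let $Tv=\max_\alpha T_\alpha v$ componentwise. Policy $\alpha$ is *greedy* for $v$ if $T_\alpha v=Tv$. We write $\|\cdot\|$ for the supremum norm and $f^+,f^-$ for the positive and negative parts of $f$. If all rows have L1 norm below $1/\gamma$, then $T_\alpha$ and $T$ are contractions. We denote their fixed points by $v^\alpha$ and $v^*$.

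**Definition 1** (Policy Iteration)**.** *For $m\in\{1,2,\dots,\infty\}$, the algorithm $\mathrm{PI}(m)$ starts from a vector $v_0$. In round $k=0,1,\dots$ it picks a policy $\alpha_k$ greedy for $v_k$ and sets $v_{k+1}=T_{\alpha_k}^mv_k$, where $T_\alpha^\infty v=v^\alpha$.*

Each application of $T_{\alpha_k}$ is a *sweep*. Thus $m=1$ is value iteration, while finite $m\ge2$ and $m=\infty$ are the iterative and direct versions of Algorithm 1 of [1]. We say that $\mathrm{PI}(m)$ *solves* a class of models if $v_k\to v^*$ for every model in it, every $v_0$ and every way of breaking ties. It *cycles* on a model if, for some $v_0$, the greedy policies are unique and periodic and $v_k$ does not converge.

**Definition 2** (Model Classes)**.** *The negative mass of a row is the L1 norm of its negative part. For $\nu\in[0,1]$, the class $\mathcal C(\nu)$ contains the models whose rows have L1 norm at most $1$ and negative mass at most $\nu$. For $\Lambda\ge1$, the class $\mathcal L(\Lambda)$ contains the models whose rows sum to $1$ and have L1 norm at most $\Lambda$.*

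These classes come from the two ways of learning a model in [1]. Take samples $\langle x_i,a_i,r_i,x_i'\rangle$, a feature map $\psi$ and a matrix $F$, and put $\pi(x,a)=F\psi(x,a)$. The finite model has one state per sample, with $\mathcal Q^a(j|i)=\pi_j(x_i',a)$ and $g^a(i)=\pi(x_i',a)^\top\bar r$, where $\bar r=(r_i)_i$. Constraining or normalizing $\|\pi\|_1$ gives a model in some $\mathcal C(\nu)$.

Least squares uses $F=\Psi(\Psi^\top\Psi)^{-1}$, where $\Psi$ has rows $\psi(x_i,a_i)^\top$ and is assumed to have full column rank. If the features span the constant function, the rows of the model sum to one. The model then lies in $\mathcal L(\Lambda)$, where $\Lambda=\max_{i,a}\|\pi(x_i',a)\|_1$ is the *Lebesgue constant* of the fit.

Conversely, every model with nonzero rows can be learned in this way. For each nonzero entry $\mathcal Q^a(s'|s)$ take one sample that starts in a fresh state with feature vector $e_{s,a,s'}$, ends in $s'$, and has reward $\operatorname{sign}(\mathcal Q^a(s'|s))\,g^a(s)/\|\mathcal Q^a(\cdot|s)\|_1$. Put $\psi(s,a)=\sum_{s'}\mathcal Q^a(s'|s)e_{s,a,s'}$. Then $\Psi=F=I$, and the backups are those of the given model. If the rows have norm one, normalization and the constrained program of [1] return the same model. Hence all our counterexamples arise from off-policy data.

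**A motivating example.** Let $\gamma=0.9$ and $\mathcal S=\mathbb Z_{12}$. At state $j$, action $a_1$ has reward $0$ and moves to $j-1$. Action $a_2$ has reward $-1$ and puts mass $0.98$ on $j$ and $-0.02$ on $j-1$. The L1 constraint holds. The policy that uses $a_2$ only at $k$ has values $v(k+i)=-0.9^iA$ for $0\le i\le11$, where $A=1/(0.118+0.018\cdot0.9^{11})\approx8.087$. At $k$, action $a_1$ is greedy. At $k+i$ with $i\ge1$, the backup of $a_2$ minus that of $a_1$ is
$$-1+0.1242\cdot0.9^{i-1}A\approx-1+1.004\cdot0.9^{i-1}.$$
The next policy therefore uses $a_2$ only at $k+1$, and the algorithm never stops.

## III. Constrained Models

Given $\gamma$, $\nu$ and $m$, define
$$p=\gamma(1-\nu),\qquad q=\gamma\nu,\qquad c=\frac{\gamma^m-p^m}{1-p^m},\qquad G=\sum_{i=0}^{m-2}p^i,$$
$$\kappa_m(\nu)=G\,(q+pc).\tag{1}$$
For $m=\infty$ we take limits, so that $c=0$ and $\kappa_\infty=q/(1-p)$. Our first main result is the following.

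**Theorem 1.** *(a) If $\gamma+\kappa_m(\nu)<1$, then $\mathrm{PI}(m)$ solves $\mathcal C(\nu)$.*

*(b) If $\gamma+\kappa_m(\nu)>1$, then $\mathrm{PI}(m)$ cycles on a model in $\mathcal C(\nu)$ with two actions.*

Since $\kappa_1=0$, value iteration has no threshold. For $m\ge2$ we have $\kappa_m(0)=0$ and $\kappa_m(1)=\gamma$. The endpoints thus give the classical theorem for MDPs and the constant $1/2$ familiar from [9, 10], and the effect of $m$ is visible only between them.

For $\gamma>1/2$ and $m\ge2$, let
$$\nu_m^*=\inf\{\nu:\gamma+\kappa_m(\nu)>1\}.$$
The classes are nested and $\kappa_m$ is a nonconstant rational function of $\nu$. Hence $\mathrm{PI}(m)$ solves $\mathcal C(\nu)$ for all $\nu<\nu_m^*$ and can cycle for all $\nu>\nu_m^*$.

### A. Convergence Below the Threshold

The following lemma takes the place of monotonicity.

**Lemma 2.** *Let $\mathcal N\in\mathcal C(\nu)$, $0\le b\le D$ and $-b\le f\le D$. Then, for every policy $\alpha$ and every $i\ge1$,*
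$$-\big(p^ib+(\gamma^i-p^i)D\big)\le(\gamma\mathcal Q_\alpha)^if\le\gamma^iD.$$

*Proof.* A row with negative mass $\nu'\le\nu$ has positive mass at most $1-\nu'$. Its inner product with $f$ is at most $D$ and at least $-(1-\nu')b-\nu'D\ge-(1-\nu)b-\nu D$. This is the case $i=1$. Since $pb+qD\le\gamma D$, the new bounds satisfy the hypothesis again, and the claim follows by induction. ∎

*Proof of Theorem 1(a).* We bound the diameter of the remaining trajectory. Put $v_{j,\ell}=T_{\alpha_j}^\ell v_j$ and
$$\mathcal V_k'=\{v_{j,\ell}:j\ge k,\ 1\le\ell\le m\},\qquad\mathcal V_k=\mathcal V_k'\cup\{v_k\}.$$
These sets are bounded, because $\|T_\alpha v\|\le\|g_\alpha\|+\gamma\|v\|$, and $\mathcal V_{k+1}\subseteq\mathcal V_k'$. Let $D_k$ be the diameter of $\mathcal V_k$ and let $b_k=\sup_{j\ge k}\|(Tv_j-v_j)^-\|$. Both sequences are nonincreasing, and $b_k\le D_k$ because $Tv_j=v_{j,1}$.

Fix $j\ge k$. We have
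$$Tv_{j+1}-v_{j+1}\ge T_{\alpha_j}v_{j+1}-v_{j+1}=(\gamma\mathcal Q_{\alpha_j})^m(Tv_j-v_j),$$
so Lemma 2 gives
$$b_{k+1}\le p^mb_k+(\gamma^m-p^m)D_k.\tag{2}$$

Next let $e_\ell=\|(Tv_j-v_{j,\ell})^+\|$, so that $e_1=0$. The vector $v_{j,\ell}-v_j$ lies between $-\min\{e_\ell+b_k,D_k\}$ and $D_k$. Since $v_{j,\ell+1}-Tv_j=\gamma\mathcal Q_{\alpha_j}(v_{j,\ell}-v_j)$, Lemma 2 gives $e_{\ell+1}\le p(e_\ell+b_k)+qD_k$. Therefore
$$v_{j,\ell}\ge Tv_j-G(pb_k+qD_k),\qquad1\le\ell\le m.\tag{3}$$

On the other hand, every element of $\mathcal V_k'$ equals $T_\alpha w$ for some $\alpha$ and some $w\in\mathcal V_k$, and so is at most $Tw$. As $\|Tw-Tv_j\|\le\gamma D_k$, inequality (3) yields
$$D_{k+1}\le\operatorname{diam}\mathcal V_k'\le\gamma D_k+G(pb_k+qD_k).\tag{4}$$

Let $D$ and $b$ be the limits of $D_k$ and $b_k$. By (2), $b\le cD$. Then (4) gives $D\le(\gamma+\kappa_m(\nu))D$, so $D=0$. Thus $\|Tv_k-v_k\|\to0$, and $v_k\to v^*$ because $T$ is a contraction. ∎

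### B. Cycling Above the Threshold

We build a model that makes (2) and (4) nearly tight at the same time. The construction can also carry out a computation, which we will use later.

A *ring circuit* has layers indexed by $\mathbb Z_n$. Each gate $z$ of layer $j$ has inputs $z^0,z^1,z^2$ in layer $j-1$, not necessarily distinct, and computes $z^0\wedge(z^1\vee z^2)$. One gate $x_j$ of each layer is its *clock*. A run starts from truth values on layer $-1$, with $x_{-1}$ true, and evaluates layer $k$ at step $k=0,1,\dots$. We require that whenever the clock comes out false, so does its whole layer. The run *dies* at the first such step.

Assume $\gamma+\kappa_m(\nu)>1$, so that $m\ge2$. Put
$$\epsilon=\frac{\gamma+\kappa_m(\nu)-1}{G+p^{m-1}},\qquad r=\epsilon-q-pc,\qquad\delta=\frac{2\epsilon}{3\gamma}.$$
The set of $\nu$ with $\epsilon>0$ is relatively open and has a positive infimum, at which $\epsilon=0$. After decreasing $\nu$, we may therefore assume that $\nu$ is rational and $0<\epsilon\le q(1-\gamma)/4$. Then $r<0$ and $\delta\le1/6$.

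The model has a state for each gate and some auxiliary states in each layer. We specify actions by their backups, writing the name of a state for its value. Let
$$\tau_j=r+p\,y_j-q\,x_{j-1}.$$

| State | Default action | Trap action |
|---|---|---|
| gate $z$ of layer $j$ | $\gamma\big((1-2\delta)z^0+\delta z^1+\delta z^2\big)$ | $\tau_j-\gamma$ |
| $y_j$ | same backup as $u_j$ | $\tau_j$ |
| $u_{j,i}$, $1\le i\le m$ | $p\,u_{j,i-1}-q\,d_{j,i-1}$ | none |
| $d_{j,i}$, $1\le i<m$ | $\gamma\,d_{j,i-1}$ | none |

Here $u_j$ means $u_{j,m}$, $u_{j,0}$ means $u_{j-1}$, and $d_{j,0}$ means $x_{j-2}$. For $m=\infty$ the last two lines are replaced by a single state $u_j$ with backup $\gamma u_j$.

Each row is either a probability vector or has the two entries $1-\nu$ and $-\nu$, so the model is in $\mathcal C(\nu)$. All trap rewards are negative, so $v^*=0$. The initial vector $v_0$ is $-1$ at the true gates of layer $-1$, is $c$ at $u_0$ and $y_0$, and is $0$ elsewhere.

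The idea is that a trapped gate ends its round near $-1$ and returns to about $0$ in the next sweep. The negative entries turn this rise into a fall in the next layer. The states $u$ and $d$ delay the rises of all earlier rounds so that their effects arrive in the same sweep.

**Lemma 3.** *There is $n_0=n_0(\gamma,\nu,m)$ such that the following holds for all ring circuits with $n\ge n_0$. The greedy policies are unique. Up to and including the step at which the run dies, $\alpha_k$ uses the trap exactly at $y_k$ and at the true gates of layer $k$. Afterwards only default actions are used.*

*Proof.* Rewards are at most $2$ in absolute value, so all iterates are bounded by $2/(1-\gamma)$. Put $\zeta=2\gamma^{n-1}/(1-\gamma)$ and $\eta=\zeta/(1-\gamma)$. Choose $n_0\ge3$ so that $\eta<\epsilon/6$.

First let $m$ be finite, and write $s(t)$ for the value of state $s$ after $t$ sweeps. Round $k$ produces the values at times $km+1,\dots,(k+1)m$. Unrolling the last two lines of the table gives $u_j(t)=0$ for $0<t<m$, and
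$$u_j(t)=p^mu_{j-1}(t-m)-(\gamma^m-p^m)\,x_{j-2}(t-m),\qquad t\ge m.\tag{5}$$
Note that $p^mc+(\gamma^m-p^m)=c$.

Suppose that the run has not died before step $k$. Our induction hypothesis is that the earlier policies are as claimed and that:

1. At all times up to $km$, all gates lie in $[-1-\eta,\eta]$.
2. At time $km$, the true gates of layer $k-1$ are within $\eta$ of $-1$, its false gates are within $\eta$ of $0$, and $y_{k-1}\le c+\eta$.
3. $|u_k(km)-c|\le\eta$ and $|u_k(km+1)|\le\eta$.

This holds for $k=0$.

*The greedy step.* By hypothesis 1 and (5), every $u_j$ stays in $[-\eta,c+\eta]$ up to time $km+1$. Outside layer $k-1$ the last sweep used default actions. So at time $km$ we have $y_j=u_j$ for $j\ne k-1$, and all gates outside layer $k-1$ are at least $-\gamma(1+\eta)$. For $k=0$ these two facts hold by the choice of $v_0$. For $j\ne k$ it follows that
$$\tau_j\le r+p(c+\eta)+q\gamma(1+\eta)\le\epsilon-q(1-\gamma)+\eta<-\eta.\tag{6}$$
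The default backup is at least $-\eta$ at $y_j$ and at least $-\gamma-\eta$ at a gate. Hence the default is strictly better throughout layer $j$.

In layer $k$ we have $|\tau_k-\epsilon|\le\gamma\eta$, since $x_{k-1}$ is true. The default backup of $y_k$ is $u_k(km+1)\le\eta$, so $y_k$ takes the trap. For a gate of layer $k$, let $\phi$ be the total weight of its false inputs, the weights being $1-2\delta,\delta,\delta$. Its trap backup minus its default backup is within $2\eta$ of $\epsilon-\gamma\phi$. If the gate is true, then $\phi\le\delta$ and $\epsilon-\gamma\phi\ge\epsilon/3$. If it is false, then $\phi\ge2\delta$ and $\epsilon-\gamma\phi\le-\epsilon/3$. Thus $\alpha_k$ is as claimed.

*The previous layer.* We claim that each gate $z$ of layer $k-1$ satisfies
$$|z(t)|\le\zeta,\qquad km<t\le(k+1)m.\tag{7}$$
Substituting default backups $i$ times expresses $z(t)$ as $\gamma^i$ times an average of gates of layer $k-1-i$ at time $t-i$. If $t-i\ge1$, this time belongs to a round $k'$ with $k-i\le k'\le k$. For $i\le n-2$ we have $k'\not\equiv k-1-i\pmod n$, so these gates used the default and we can substitute again. Either we substitute $n-1$ times, which gives (7), or we reach time $0$ earlier. In the latter case we are in layer $k-1-t$ with $k+1\le t\le n-2$. This is not layer $-1$, so $z(t)=0$.

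*The evaluation.* We have $y_k(km+1)=\tau_k$, and in the rest of the round $y_k(t+1)=r+py_k(t)-qx_{k-1}(t)$. By (7), $y_k(km+\ell)$ is within $\gamma\eta+q\zeta/(1-p)\le\eta$ of
$$p^{\ell-1}\epsilon+r\sum_{i=0}^{\ell-2}p^i.$$
This expression decreases from $\epsilon$ at $\ell=1$ to $(p^{m-1}+G)\epsilon-\kappa_m(\nu)=\gamma-1$ at $\ell=m$.

The true gates of layer $k$ equal $y_k-\gamma$ during the round. They therefore stay in $[-1-\eta,\eta]$ and end within $\eta$ of $-1$. All other gates use the default, which preserves this interval. The false gates of layer $k$ end within $\zeta$ of $0$, by (7) and $m\ge2$. This proves hypotheses 1 and 2 for $k+1$. Hypothesis 3 follows from (5) with $j=k+1$, because $x_{k-1}$ is within $\eta$ of $-1$ at time $km$ and within $\eta$ of $0$ at time $km+1$.

If the run dies at step $k$, no gate is trapped in round $k$. Then (6) holds in every layer in the next round and, by the same bounds, in all later rounds.

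For $m=\infty$ we have $u_j\equiv0=c$, and only the values at the ends of rounds matter. The greedy step is unchanged. In the fixed-point equations of $\alpha_k$, substituting $n-1$ times gives (7). Hence $y_k=(r-qx_{k-1})/(1-p)$ is within $\zeta$ of $r/(1-p)=\gamma-1$, and the true gates of layer $k$ are within $\zeta$ of $-1$. Every other gate is a nonnegative combination of these true gates with total weight at most $\gamma$. The induction closes as before. ∎

*Proof of Theorem 1(b).* Take the circuit whose only gates are the clocks, each with all three inputs equal to the previous clock. Its run never dies. By Lemma 3 the policies have period $n$, and each $x_j$ keeps moving between about $-1$ and about $0$. ∎

### C. The Effect of the Number of Sweeps

**Corollary 4.** *For $\gamma>1/2$ we have $\nu_\infty^*=(1-\gamma)^2/\gamma^2$. As $\gamma\to1$, uniformly over finite $m\ge2$,*
$$\nu_m^*=(1+o(1))\,\frac{(1-\gamma)^2}{1+(m-2)\gamma^m}.$$
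*In particular $\inf_m\nu_m^*=(e+o(1))(1-\gamma)^3$, and this is attained asymptotically at $m=\lceil1/(1-\gamma)\rceil$.*

*Proof.* The first claim follows by solving $q/(1-p)=1-\gamma$. For the second, put $\theta=1-\gamma$ and let $0<\nu\le2\theta^2$. For all $j\ge1$,
$$1\le\frac{1-p^j}{1-\gamma^j}\le\frac{1-p}{\theta}=1+O(\theta).$$
Also $(\gamma^m-p^m)/\nu=m\gamma^m+o(1+m\gamma^m)$. For $m\le\theta^{-3/2}$ this holds because $m\nu\to0$. For larger $m$ it holds because the left side lies in $[0,m\gamma^m]$ and $m\gamma^m\to0$. Finally, $m(1-\gamma^{m-1})/(1-\gamma^m)=m-1+O(m\theta)$. Substituting into (1) gives
$$\frac{\theta\,\kappa_m(\nu)}{\nu}=1-\gamma^m+(m-1)\gamma^m+o(1+m\gamma^m)=(1+o(1))\big(1+(m-2)\gamma^m\big).$$
Comparing $\kappa_m(\nu)$ with $\theta$ proves the formula. The last claim follows by maximizing $(m-2)\gamma^m$. ∎

For $\gamma=0.99$, formula (1) gives the following values.

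| $m$ | 2 | 10 | 100 | 500 | $\infty$ |
|---|---|---|---|---|---|
| $\nu_m^*$ | $1.0\cdot10^{-4}$ | $1.2\cdot10^{-5}$ | $2.7\cdot10^{-6}$ | $2.4\cdot10^{-5}$ | $1.0\cdot10^{-4}$ |

The dip comes from the product $Gpc$ in (1). An unfinished evaluation leaves a negative Bellman residual of relative size up to $c$, and the next policy can amplify it by $G$. Few sweeps keep $G$ small and many sweeps make $c$ small, but about $1/(1-\gamma)$ sweeps achieve neither.

### D. Policy Loss and Complexity

The threshold can be restated in terms of model error. Let $\mathcal M$ be a finite MDP with rewards in $[-1,0]$ and value functions $V^\alpha$, $V^*$. Call $\mathcal N$ a *$2\nu$-accurate model* of $\mathcal M$ if it has the same states, actions and rewards, and each of its rows has L1 norm at most one and is within L1 distance $2\nu$ of the corresponding row of $\mathcal M$.

**Corollary 5.** *Let $\gamma>1/2$ and $m\ge2$, and run $\mathrm{PI}(m)$ on a $2\nu$-accurate model.*

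*(a) If $\nu<\nu_m^*$, then $\|V^*-V^{\alpha_k}\|\le4\gamma\nu/(1-\gamma)^2$ for all large $k$.*

*(b) If $\nu>\nu_m^*$, it can happen that $\|V^*-V^{\alpha_k}\|=1/(1-\gamma)$ for every $k$, while the policy greedy for $v^*$ is optimal in $\mathcal M$.*

*Proof.* (a) A row with negative mass $\nu'$ sums to at most $1-2\nu'$, so $\mathcal N\in\mathcal C(\nu)$. By Theorem 1, $\alpha_k$ is eventually greedy for $v^*$, and then $v^{\alpha_k}=v^*$. The backups of $\mathcal M$ and $\mathcal N$ at $v^*$ differ by at most $2\gamma\nu/(1-\gamma)$. By contraction, both $V^*$ and $V^{\alpha_k}$ are within $2\gamma\nu/(1-\gamma)^2$ of $v^*$.

(b) Take the model from the proof of Theorem 1(b). Let $\Phi=-\gamma$ at the states $y$ and $u$, and $\Phi=0$ elsewhere. Replacing $g^a$ by $g^a+\Phi-\gamma\mathcal Q^a\Phi$ and $v_0$ by $v_0+\Phi$ shifts all iterates by $\Phi$ and leaves the policies unchanged, as in reward shaping [17]. Every trap now has reward $-R$, where $R=\gamma(1-p)-r$. The default reward is $0$ at the gates and at the states $d$, and it is one constant in $(-R,0)$ at the states $y$ and $u$. Divide the rewards and $v_0$ by $R$.

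Obtain $\mathcal M$ by replacing each pair of entries $(1-\nu,-\nu)$ by $(1,0)$. The default policy is optimal in $\mathcal M$, and $V^*(x_k)=0$. Policy $\alpha_k$ moves from $x_k$ to $y_k$ and stays there, earning $-1$ at every step. ∎

For the least favourable $m$, the worst-case loss thus jumps from $O(1-\gamma)$ to $1/(1-\gamma)$, the largest value possible. The running time changes at the threshold too.

**Theorem 6.** *(a) If $\rho=\gamma+\kappa_\infty(\nu)<1$, then on $\mathcal C(\nu)$ the algorithm $\mathrm{PI}(\infty)$ reaches $v^*$ in $O\big(\frac{|\mathcal S||\mathcal A|}{1-\rho}\log\frac2{1-\rho}\big)$ rounds.*

*(b) Fix $m$ and rational $\gamma,\nu$ with $\gamma+\kappa_m(\nu)>1$, and break ties by lowest index. Given a rational two-action model in $\mathcal C(\nu)$ and a rational $v_0$, it is PSPACE-hard to decide whether $v_k\to v^*$. For $m=\infty$ the problem is PSPACE-complete. A convergent run can change its policy $2^{|\mathcal S|^{\Omega(1)}}$ times.*

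*Proof.* (a) For $k\ge1$, (2) gives $b_k=0$, so $\operatorname{diam}\mathcal V_k'\le\rho D_k$ by (4). The closure of $\mathcal V_k'$ contains $v^*$. Hence $D_k\le\|v_k-v^*\|+\rho D_k$, and
$$\|v_{k+t}-v^*\|\le\rho^tD_k\le\frac{\rho^t}{1-\rho}\|v_k-v^*\|.$$
Define the gap of $(s,a)$ as $v^*(s)$ minus the backup of $a$ at $v^*$. Let $\Delta(\alpha)$ be the largest gap used by $\alpha$. Since $v^*-T_\alpha v^*=(I-\gamma\mathcal Q_\alpha)(v^*-v^\alpha)$,
$$(1-\gamma)\|v^*-v^\alpha\|\le\Delta(\alpha)\le2\|v^*-v^\alpha\|.$$
Thus $\Delta(\alpha_{k+t})\le2\rho^t(1-\rho)^{-2}\Delta(\alpha_k)$ for all $k\ge0$. If $\Delta(\alpha_k)>0$, a pair attaining it is never used again once this factor is below one. There are at most $|\mathcal S||\mathcal A|$ pairs to eliminate, and $\Delta(\alpha)=0$ implies $v^\alpha=v^*$.

(b) Deciding whether a deterministic linearly space-bounded Turing machine halts on a given input is PSPACE-complete. Encode each configuration bit together with its negation. By De Morgan's laws, a polynomial-size circuit of AND and OR gates computes the encoding of the next configuration, along with a bit saying that the machine has not halted.

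Arrange this circuit in layers and copy a clock along it. The gates $a\wedge(b\vee b)$, $\text{clock}\wedge(a\vee b)$ and $a\wedge(a\vee a)$ implement AND, OR and copying. Pad with copying layers to depth at least $n_0$. In a final layer, AND every configuration bit and the clock with the "not halted" bit, and identify this layer with the input layer.

The run of this ring circuit dies exactly when the machine halts. By Lemma 3, $v_k\to0=v^*$ exactly in that case. A machine that counts in binary and then halts gives the long runs.

For $m=\infty$, each policy is a polynomial-time function of the previous one. Convergence can therefore be decided in polynomial space by simulating $|\mathcal A|^{|\mathcal S|}$ rounds. ∎

## IV. Least-Squares Models and LSPI

In this section we drop the L1 constraint. On the least-squares model, $\mathrm{PI}(\infty)$ is LSPI, by a well-known equivalence (cf. [16]). Indeed, put $w=(\Psi^\top\Psi)^{-1}\Psi^\top(\bar r+\gamma v)$. The backup of action $a$ at sample $i$ is then $\psi(x_i',a)^\top w$. So $v=T_\alpha v$ becomes the evaluation equation of [2], and the greedy steps agree.

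Value iteration solves $\mathcal L(\Lambda)$ whenever $\Lambda<1/\gamma$. Our second main result shows that the margin for LSPI is quadratically smaller as $\gamma\to1$.

**Theorem 7.** *Let*
$$\Lambda^*=\frac{2}{\sqrt{(1+\gamma)(9-7\gamma)}-3(1-\gamma)}.$$
*(a) If $\Lambda<\Lambda^*$, then $\mathrm{PI}(\infty)$ solves $\mathcal L(\Lambda)$ in finitely many rounds.*

*(b) If $\Lambda>\Lambda^*$, then $\mathrm{PI}(\infty)$ cycles on a two-action model in $\mathcal L(\Lambda)$ whose Bellman operator is a contraction.*

As $\gamma\to1$ we have $\Lambda^*=1+2(1-\gamma)^2+O((1-\gamma)^3)$. For $\gamma=0.9$ we get $\Lambda^*\approx1.018$, while $1/\gamma\approx1.111$.

The number $\Lambda^*$ is the positive root of
$$H(\Lambda)=\gamma(5-4\gamma)\Lambda^2-3(1-\gamma)\Lambda-1.$$
Since $H(1)<0<H(1/\gamma)$ and the classes are nested, it suffices to consider $1<\Lambda<1/\gamma$. For the rest of this section put
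$$\lambda=\gamma\Lambda,\qquad p=\frac{\lambda+\gamma}2,\qquad q=\frac{\lambda-\gamma}2.$$
Each row of $\gamma\mathcal Q_\alpha$ has positive mass at most $p$ and negative mass at most $q$. Therefore
$$\gamma\mathcal Q_\alpha f\le p\|f^+\|+q\|f^-\|\quad\text{for all }f.\tag{8}$$

A row can now reach its largest norm only by carrying negative mass. For this reason we track rises and falls separately at every time lag, using the weights of the next lemma.

**Lemma 8.** *The system*
$$W_0=0,\qquad W_j=1+pW_{j+1}+qW_{-j-1}\quad(j\ne0)\tag{9}$$
*has a unique bounded solution on $\mathbb Z$, and $\frac{q}{1-p}W_1-1$ has the same sign as $\Lambda-\Lambda^*$.*

*Proof.* Existence and uniqueness follow by contraction, since $p+q=\lambda<1$. The numbers $h_j=1-(1-\lambda)W_j$ form the bounded solution of $h_0=1$ and $h_j=ph_{j+1}+qh_{-j-1}$ for $j\neq0$. Define $\omega\in(0,1)$ by
$$\Big(\frac{1-\omega}{1+\omega}\Big)^2=\frac{(1-\lambda)(1-\gamma)}{(1+\lambda)(1+\gamma)}.$$
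Equivalently, $(1-p\omega)(\omega-p)=q^2\omega$. Substitution then shows that, for $j\ge1$,
$$h_{-j}=\lambda\omega^{j-1},\qquad h_j=\lambda\,\frac{\omega-p}{q}\,\omega^{j-1}.$$
It follows that
$$qW_1-(1-p)=\frac{2\lambda-1-\lambda\omega}{1-\lambda}.\tag{10}$$

If $\lambda\le1/2$, then (10) is negative, and so is $H(\Lambda)=(\Lambda-1)(5\lambda-3)-4(1-\lambda)^2$. If $\lambda>1/2$, apply the decreasing map $t\mapsto\big(\frac{1-t}{1+t}\big)^2$ on $(0,1)$ to $\omega$ and to $2-1/\lambda$. This shows that (10) has the sign of
$$(1-\gamma)(3\lambda-1)^2-(1+\gamma)(1-\lambda^2)=2\gamma H(\Lambda).\qquad∎$$

### A. Convergence Below the Threshold

*Proof of Theorem 7(a).* Let $\mu=q/(1-p)$. For $j\in\mathbb Z$ define
$$M_j=\limsup_{k\to\infty}\|(v_{k+j}-v_k)^+\|.$$
These numbers are bounded, as there are finitely many policies, and $M_0=0$.

For $k\ge1$, $v_k$ is the value of a policy, so $Tv_k\ge v_k$. The increment $f=v_{k+1}-v_k$ satisfies
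$$f=(Tv_k-v_k)+\gamma\mathcal Q_{\alpha_k}f.$$
Applying (8) to $-f$ gives $\|f^-\|\le p\|f^-\|+q\|f^+\|$, that is, $\|f^-\|\le\mu\|f^+\|$. Consequently,
$$Tv_k-v_{k+1}=-\gamma\mathcal Q_{\alpha_k}f\le(p\mu+q)\|f^+\|=\mu\|f^+\|.\tag{11}$$

For fixed $j\ne0$ and large $k$,
$$v_{k+j}-v_k\le(Tv_{k+j}-Tv_{k-1})+(Tv_{k-1}-v_k).$$
The first term is at most $\gamma\mathcal Q_{\alpha_{k+j}}(v_{k+j}-v_{k-1})$. Bounding it by (8) and the second term by (11), we obtain
$$M_j\le pM_{j+1}+qM_{-j-1}+\mu M_1.$$
Subtract $\mu M_1$ times (9). Then $\sup_j(M_j-\mu M_1W_j)^+$ is at most $\lambda$ times itself, and so is zero. In particular $M_1\le\mu W_1M_1$, and Lemma 8 gives $M_1=0$.

Hence the increments $f$ tend to zero, and so does $Tv_k-v_k=(I-\gamma\mathcal Q_{\alpha_k})f$. Thus $v_k\to v^*$. Since $v_k$ takes finitely many values, it eventually equals $v^*$. ∎

### B. Cycling Above the Threshold

*Proof of Theorem 7(b).* Consider (9) with indices in $\mathbb Z_n$. It again has a unique solution, which is nonnegative. When (9) is unrolled from $j=1$, the absolute value of the index grows by at most one per step. So the value of $W_1$ on $\mathbb Z_n$ differs from its value on $\mathbb Z$ by $O(\lambda^n)$. By Lemma 8 we can fix $n\ge3$ with $\frac q{1-p}W_1>1$, where from now on $W$ is the solution on $\mathbb Z_n$.

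By continuity, choose $q'\in(0,q]$ such that, with $p'=\gamma+q'$ and $\mu=q'/(1-p')$,
$$\mu(W_1-1)<1<\mu W_1.\tag{12}$$

The states are $y_k$ and $z_{i,k}$ for $i,k\in\mathbb Z_n$. State $z_{i,k}$ is designed to be highest at time $i$ and lowest at time $k$.

| State | Default action | Trap action |
|---|---|---|
| $z_{i,k}$, $i\ne k$ | $1+p\,z_{i,k-1}+q\,(W_{k-1-i}-z_{k-1,i})$ | same backup as $y_k$ |
| $z_{k,k}$ | $\gamma z_{k,k}$ | none |
| $y_k$ | $p'y_k+q'(W_1-z_{k,k-1})$ | none |

Since $p-q=p'-q'=\gamma$ and $p'+q'\le p+q=\lambda$, the model is in $\mathcal L(\Lambda)$.

Let $\beta_t$ be the policy that uses the trap exactly at the states $z_{i,t}$ with $i\ne t$. Consider the nonempty closed set of vectors that satisfy, for all $i$ and $k$,
$$0\le z_{i,k}\le W_{i-k},\qquad z_{i,t}=0,\qquad z_{t,k}=W_{t-k},\qquad y_t=0.\tag{13}$$
We check that $T_{\beta_t}$ maps this set into itself. The backup of $y_t$ is $0$ because $z_{t,t-1}=W_1$. Hence the backups of all $z_{i,t}$ are $0$, as are those of all $z_{k,k}$. For $i\ne k$, the default backup of $z_{i,k}$ lies between $1$ and $1+pW_{i-k+1}+qW_{k-1-i}=W_{i-k}$, and it equals the upper bound when $i=t$.

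Therefore $v^{\beta_t}$ satisfies (13). Its fixed-point equations also give $z_{i,k}\ge1$ whenever $k\notin\{i,t\}$, and $y_k=\mu(W_1-z_{k,k-1})$ for every $k$. At this vector the trap backup of $z_{i,k}$ equals $y_k$.

If $k=t+1$, then by (13) the default backup of $z_{i,k}$ is exactly $1$, while its trap backup is $\mu W_1>1$. If $k\ne t+1$, then $z_{k,k-1}\ge1$, so by (12) the trap backup is below $1$ and the default is strictly better. Thus $\beta_{t+1}$ is the unique policy greedy for $v^{\beta_t}$. Starting from $v_0=v^{\beta_0}$, the policies and their values have period $n$. ∎

## V. Conclusion

In this paper we determined when policy iteration can be relied on to solve a pseudo-MDP. The L1 constraint suffices for value iteration, but it does not suffice once a policy is used for two sweeps. The tolerated negative mass is of order $(1-\gamma)^2$ with a direct solver, and of order $(1-\gamma)^3$ with about $1/(1-\gamma)$ sweeps. For LSPI with a constant feature we obtained the exact limit on the Lebesgue constant. Both quantities can be read off a learned model before planning. When they are too large, value iteration remains safe as long as the model is a contraction.

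Our thresholds are worst-case statements, and particular models beyond them may still be solved. We have not decided the cases of exact equality, or the threshold for $\mathcal L(\Lambda)$ with finitely many sweeps.
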